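# Strong Equilibrium with Limited Memory

Claude

*Autonomous unpublished manuscript*

JEL: C7, D8

## Abstract

In the model of Huck and Sarin, players remember a few payoffs from each strategy, occasionally misremember one, and choose what a monotonic rule evaluates best. This paper asks whether any rule leads such players to equilibrium. For Nash equilibrium the answer is no: in one generic two-player game with a unique pure equilibrium, a non-Nash profile is stochastically stable whatever the rules and the memory size. For strong equilibrium the answer depends on the number of players. We construct a rule, independent of the game, that selects only strong equilibria in every generic two-player game that has one in pure strategies, once memory is long enough. Rules that ignore the order of memories cannot do this. With three or more players, neither can any rules that weigh bad payoffs most when they are recent.

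## 1 Introduction

A person who does not know that she is playing a game can still try her options and remember what they paid. Huck and Sarin (2004) model such players. Each keeps the last $H$ payoffs of every strategy, evaluates these records by a monotonic rule, and picks a strategy that looks best. In generic games play settles on a *limited memory equilibrium* (LME), which can be any profile giving everybody at least her maxmin payoff. Rare errors of memory, or mutations, single out the *stable* limited memory equilibria (SLME).

What is stable depends on the rule. Huck and Sarin obtain efficiency in common interest games from the maximum rule, and maxmin play from the minimum rule. But monotonicity leaves room for a great many other rules. Is there a way of reading one's memory that produces equilibrium play in every generic game where it is possible?

Our first answer is negative. There is a generic $4\times4$ game with a unique pure Nash equilibrium in which some SLME fails to be Nash, whatever the monotonic rules and the memory size. It does not help to choose the rules with the game in mind.

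The reason points to a different solution concept. Players who have never heard of one another can nevertheless act as a coalition, because their memories can fail at the same time. We show that, in generic games and under any monotonic rules, an LME that is blocked by $\kappa$ players can be upset by $\kappa$ mutations. A long memory can therefore give unbounded protection only to the strong equilibria of Aumann (1959). We then introduce the *shortfall rule*. With long memory it attains this bound at every blocked LME, and it makes strong equilibria arbitrarily hard to leave.

Our main result is that for two players this rule also finds them. In every generic two-player game that has a pure strong equilibrium, all SLME are strong equilibria once $H$ is large enough. Thus the more demanding concept can be learned although the weaker one cannot.

Two further results mark the limits of this finding. Rules that disregard the order of memories, such as the average, minimum and maximum rules, cannot achieve it. And it does not extend to three players, as long as their rules *respect recency*, meaning that bad payoffs count most when they are newest. We exhibit three generic games, each with a unique pure Nash equilibrium that is strong. For any such rules and any memory size, this equilibrium is unstable in at least one of them.

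Several authors have designed procedures that use only a player's own payoffs. In generic games, the trial and error procedure of Young (2009) selects pure Nash equilibria when they exist. Pradelski and Young (2012) select those with the highest total payoff, which need not be strong even when a strong equilibrium exists. Marden, Young and Pao (2014) maximize total payoff without regard to equilibrium. These procedures rely on moods and deliberate random search. Our players have neither, and only their evaluation rule is open to design. Hart and Mas-Colell (2006) and Babichenko (2012) prove impossibility results that stem from limits on information and recall. In view of Young's theorem, the obstacle to Nash equilibrium here is of another kind: it lies in greedy choice from monotonically evaluated records.

Strong equilibrium has been linked to stochastic stability by Newton (2012) and Avrachenkov and Singh (2015). In both papers coalitions can move jointly by assumption. In the second, closed cycles of coalitional improvements are stochastically stable alongside the strong equilibria. Here no joint moves are assumed, and the main work lies in showing that two players escape from such cycles.

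Section 2 recalls the model. Section 3 treats blocking coalitions and Nash equilibrium, and Section 4 defines the shortfall rule. Sections 5 and 6 deal with two players and with more than two. The last two sections discuss and summarize the results.

## 2 The Model

There are $n$ players, with finite strategy sets $S^i$ and payoff functions $u^i$ on $S=\times_iS^i$. All strategies and equilibria are pure. All games are *generic*: each $u^i$ is one-to-one. We write $\ell(a)$ for the lowest payoff that strategy $a$ can give its owner. Her *maxmin payoff* is the largest $\ell(a)$.

For each of her strategies $a$, a player holds a *record* $x=(x_1,\dots,x_H)$ of payoffs that $a$ can give, with $x_1$ the newest. The record is *at its floor* if every entry is $\ell(a)$. The symbol $w^{[j]}$ denotes $j$ consecutive entries equal to $w$. A *state* lists all records.

Player $i$ evaluates records by a rule $f^i:\mathbb R^H\to\mathbb R$. Different players may use different rules. Every rule is *monotonic*: $x\le y$ implies $f^i(x)\le f^i(y)$, strictly if $x_j<y_j$ for all $j$. Hence $\phi^i(v)=f^i(v^{[H]})$ is strictly increasing in $v$.

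A period has three steps.

1. Each entry mutates independently with probability $\varepsilon$. Its replacement is drawn from a fixed distribution with full support on the payoffs of that strategy.
2. Each player chooses a strategy with the highest evaluation. Ties are broken independently, with positive probability on every best strategy.
3. Her payoff becomes the newest entry in the record of the chosen strategy, and the oldest entry is dropped.

An LME is a profile played in an absorbing state of the process with $\varepsilon=0$. The following facts are Lemma 1 and Propositions 1 and 2 of Huck and Sarin.[^1]

[^1]: We follow the numbering of their September 1999 working paper.

**Lemma 1** *(i) A state is absorbing if and only if there is a profile $s$ such that, for each $i$, the record of $s^i$ is constant at $u^i(s)$ and is evaluated strictly above her other records. (ii) A profile is an LME if and only if every player gets at least her maxmin payoff. (iii) Without mutations, an absorbing state is reached from any state with probability one.*

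Since our rules produce ties, we add a short argument for (iii). A player's second-highest evaluation $\theta^i$ never rises, so it is constant on a recurrent class. A strategy that dropped below $\theta^i$ would never be used again. Any profile $s$ played in the class can therefore be repeated $H$ times, which gives $\phi^i(u^i(s))\ge\theta^i$ for all $i$. If the resulting state is not absorbing, some player has equality and can switch alone, and we repeat the argument at the new profile. If this went on forever, it would produce a simple cycle of unilateral moves. By genericity a player has equality at no more than one profile. So nobody would move twice on the cycle, which is impossible.

Two observations will be used throughout.

**(A)** If player $i$ evaluates a strategy below $\phi^i(\ell(b))$ for some other strategy $b$, she does not play it until its record mutates. This is because the evaluation of $b$ can never fall below $\phi^i(\ell(b))$.

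**(B)** If $s$ is an LME and $a\ne s^i$, then $\ell(a)<u^i(s)$. This follows from Lemma 1(ii) and genericity.

For $\varepsilon>0$ there is a unique stationary distribution $\mu^\varepsilon$. As $\varepsilon\to0$ it converges to a distribution on the absorbing states (Young 1993). An LME is an *SLME* if one of its absorbing states has positive probability in the limit.

A *path* is a finite history of positive probability. For distinct LME $s$ and $t$, let $r(s,t)\ge1$ be the least number of mutations on a path from an absorbing state of $s$ to an absorbing state of $t$. Let
$$\rho(s)=\min_{t\neq s}r(s,t).$$
The *cost* of a chain $t_0,\dots,t_L$ of LME, consecutive ones distinct, is
$$1+\sum_{l=1}^{L}\big(r(t_{l-1},t_l)-1\big).$$

The next lemma is a version of the radius and modified coradius argument of Ellison (2000). It uses drift among unplayed strategies, in the manner of Nöldeke and Samuelson (1993).

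**Lemma 2** *Let $K$ be a set of LME with $r(t,t')\ge R$ whenever $t\in K$ and $t'\notin K$. Suppose a chain of cost $c$ leads from an LME $t_0\notin K$ to $K$.*

*(i) If $c<R$, then $t_0$ is not an SLME.*

*(ii) If $c\le R$ and $t_0$ is an SLME, then $K$ contains an SLME.*

**Proof.** Any two absorbing states of the same LME are connected by single mutations through absorbing states. To see this, lower the unplayed records to their floors one entry at a time, and then raise them to the desired values. Such links add nothing to the cost.

Hence any absorbing state $m$ of $t_0$ is joined to the set $A$ of absorbing states of $K$ by a chain of absorbing states of cost at most $c$. Splitting links at intermediate absorbing states and deleting loops does not raise the cost. So we may assume that the states are distinct and that no link passes through another absorbing state.

Observe the process only when it is in an absorbing state. It leaves any such state with probability $O(\varepsilon)$, and it follows a link with $j$ mutations with probability of order at least $\varepsilon^j$. From $m$, it therefore reaches $A$ before returning to $m$ with probability of order at least $\varepsilon^c$. From $A$, it reaches $m$ before returning to $A$ with probability $O(\varepsilon^R)$. In the stationary distribution the two flows balance, so $\mu^\varepsilon(m)=O(\varepsilon^{R-c})\,\mu^\varepsilon(A)$. Both claims follow. □

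## 3 Blocking Coalitions

**Definition 1** *A profile $t\ne s$ **blocks** $s$ if $u^i(t)>u^i(s)$ for every deviator, that is, every $i$ with $t^i\ne s^i$. Let $\kappa(s)$ be the least number of deviators in a profile that blocks $s$. If there is no such profile, $\kappa(s)=\infty$ and $s$ is a **strong equilibrium**.*

Nash equilibria are the profiles with $\kappa(s)\ge2$, and they are LME. With two players, the strong equilibria are the Nash equilibria that are Pareto efficient among all profiles.

**Proposition 1** *For any monotonic rules and any $H$, every LME satisfies $\rho(s)\le\kappa(s)$. More precisely, suppose $t$ blocks $s$ with $j$ deviators. Then a path with $j$ mutations leads from $s$ to another LME, using only strategies of $s$, strategies of $t$ and maxmin strategies. If $t$ is an LME, then $r(s,t)\le j$.*

**Proof.** For a deviator $i$, put $w=u^i(t)$ and consider the records
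$$x(q)=\big(w^{[q]},\ell(t^i)^{[H-q]}\big),\qquad q=0,\dots,H.$$
Their evaluations are nondecreasing in $q$. The first is below $\phi^i(u^i(s))$ by (B), and the last is above it. Let $q$ be the largest index with $f^i(x(q))<\phi^i(u^i(s))$.

Start from the absorbing state of $s$ in which each deviator has this record for $t^i$, and all other unplayed records are at their floors. One mutation per deviator turns $x(q)$ into $x(q+1)$, after which $t$ can be played. Each play of $t$ raises the index by one until it reaches $H$, so the deviators can go on playing $t^i$.

Repeat $t$ for as long as the other players can stay with it. If they always can, the process is absorbed at $t$. By (B), applied to both $s$ and $t$, this is the case when $t$ is an LME. Otherwise some non-deviator $i$ comes to evaluate $s^i$ strictly below one of her floor records. By (A) she never returns to $s^i$, so the process is absorbed at an LME other than $s$. Finally, (A) shows that a floor record is never chosen unless it belongs to a maxmin strategy. □

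No rule, then, can protect a Nash equilibrium against a joint deviation. This leads to our first impossibility result.

**Proposition 2** *The game below has a unique Nash equilibrium, $(e,e)$. For any monotonic rules and any $H$, at least one of the non-Nash profiles $(a,a)$ and $(a,b)$ is an SLME.*

| | $a$ | $b$ | $c$ | $e$ |
|---|---|---|---|---|
| $a$ | 11, 10 | 10, 12 | 18, 1 | 13, 4 |
| $b$ | 9, 11 | 12, 9 | 15, 2 | 14, 5 |
| $c$ | 1, 18 | 2, 15 | 17, 17 | 3, 6 |
| $e$ | 4, 13 | 5, 14 | 6, 3 | 16, 16 |

**Proof.** Each player's maxmin payoff is 10, guaranteed by $a$. The LME are $(a,a)$, $(a,b)$, $(c,c)$ and $(e,e)$, and only the last is Nash. Let $K=\{(a,a),(a,b)\}$.

We claim that leaving $K$ takes at least two mutations. At either profile in $K$, one player $p$ plays $a$ and earns exactly 10. By (A) she plays another strategy only after its record has mutated. So if a single mutation led to $(c,c)$ or $(e,e)$, it would have to hit her record of $c$ or $e$, and she would never play $b$. But then her opponent's initial strategy always earns at least its initial payoff, and the opponent never switches. This proves the claim.

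The profile $(c,c)$ blocks $(e,e)$, so $r((e,e),(c,c))\le2$ by Proposition 1. The profile $(a,c)$ blocks $(c,c)$, so one mutation leads from $(c,c)$ to another LME that uses only $a$ and $c$. That LME must be $(a,a)$. Both LME outside $K$ are thus joined to $K$ by chains of cost at most 2. Some LME is stable, so Lemma 2(ii) shows that $K$ contains an SLME. □

## 4 The Shortfall Rule

A rule that protects strong equilibria needs two properties. A player must not abandon a good strategy after a few disappointments. And when a false memory tempts her to try another strategy, she must give it up quickly if it disappoints her. Otherwise her experiment would last long enough to unsettle the others.

The following rule has both. The player asks of each level $v$ whether the strategy has fallen short of $v$ too often. Every shortfall counts once when it is fresh and then fades. Larger shortfalls fade more slowly.

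**Definition 2** *Let $k=\lfloor\log H\rfloor$, and for a record $x$ let*
$$D_v(x)=\sum_{j:\,x_j<v}\exp\left(-\frac{j-1}{(1+v-x_j)\sqrt H}\right).$$
*The **shortfall rule** is $F_H(x)=\max\{v: D_v(x)\le k+\tfrac12\}$.*

The form of the definition is borrowed from the shortfall risk measures of Föllmer and Schied (2002), with a loss that depends on age. The rule makes no reference to the game.

As a function of $v$, $D_v(x)$ is nondecreasing and left-continuous, and it runs from 0 to the limit $H$. So the maximum exists, and
$$F_H(x)\ge v\iff D_v(x)\le k+\tfrac12 .\tag{1}$$
Raising entries cannot raise $D_v$, and adding a constant to all entries adds that constant to $F_H$. Hence $F_H$ is monotonic.

**Lemma 3** *For all sufficiently large $H$:*

*(i) If at most $k$ entries of $x$ are below $v$, then $F_H(x)\ge v$.*

*(ii) If at least $k+1$ of the $2k+2$ newest entries are below $v$, then $F_H(x)<v$.*

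*In particular, $F_H(v^{[H]})=v$. Moreover:*

*(iii) Given $\ell<v<v'\le w$, for all sufficiently large $H$ there is a record $x\in\{\ell,w\}^H$ with $F_H(x)<v'$ and $D_v(x)\le\frac12$.*

**Proof.** Each term of $D_v$ is at most one, which gives (i). In case (ii),
$$D_v(x)\ge(k+1)e^{-(2k+2)/\sqrt H}>k+\tfrac12$$
as soon as $\sqrt H>4(k+1)^2$.

For (iii), write $\beta_y=1+y-\ell$ and fix $\beta$ with $\beta_v<\beta<\beta_{v'}$. Take $x=(w^{[q]},\ell^{[H-q]})$ with $q=\lceil\frac12\beta\sqrt H\log H\rceil$. For $y\in\{v,v'\}$,
$$D_y(x)=\sum_{j=q}^{H-1}e^{-j/(\beta_y\sqrt H)}\sim\beta_y\,H^{(1-\beta/\beta_y)/2}.$$
This tends to zero for $y=v$ and grows like a power of $H$ for $y=v'$. □

We also need to know how $D_v$ moves. A mutation changes it by at most one. Suppose a new payoff $y$ turns $x$ into $x'$. Every old term is multiplied by a factor between $1-1/\sqrt H$ and 1, and the oldest term is dropped. Thus
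$$D_v(x')\le D_v(x)+\mathbf 1_{y<v}.\tag{2}$$
If $D_v(x)\le k+\frac12$, and $v$ and the entries of $x$ lie in an interval of length $\Delta$, then also
$$D_v(x')\ge D_v(x)+\mathbf 1_{y<v}-\eta_H,\qquad
\eta_H=\frac{k+\frac12}{\sqrt H}+e^{-(H-1)/((1+\Delta)\sqrt H)}.\tag{3}$$
For fixed $\Delta$, $\eta_H\to0$.

**Proposition 3** *Fix a generic game with any number of players, all of whom use $F_H$. For all sufficiently large $H$, $\rho(s)=\kappa(s)$ at every LME that is not a strong equilibrium, and $\rho(s)>k/5$ at every strong equilibrium.*

**Proof.** Let $\Delta$ be the range of the payoffs. Take $H$ so large that $n\eta_H\le\frac12$ and $k\ge5n$. In view of Proposition 1, it suffices to show that $\rho(s)>r$ for every integer $r$ with $r<\kappa(s)$ and $5r\le k$.

Consider a history that starts in an absorbing state of $s$ and contains at most $r$ mutations. Put $v_i=u^i(s)$, and call a period *deviant* if $s$ is not played in it. We show that there are at most $4r$ deviant periods, so that the history cannot settle on another LME. Suppose otherwise, and stop after deviant period number $4r+1$.

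At every choice up to then, the record of $s^i$ has at most $5r\le k$ entries below $v_i$. It is therefore evaluated at $v_i$ or more. By (1), another strategy can be chosen only if its record has $D_{v_i}\le k+\frac12$. Initially no such record does.

Let $E$ be the set of strategies outside $s$ whose records mutate at some time. Then $|E|\le r$, and only strategies in $E$ can be used to deviate. Each deviant period thus has fewer than $\kappa(s)$ deviators, so its profile does not block $s$. By genericity, some deviator $i$ gets less than $v_i$.

Let $Z$ be the sum of $\min\{D_{v_i}(x),k+\frac32\}$ over the records $x$ of the strategies in $E$, where $i$ is the owner of the record. Each term starts above $k+\frac12$, so the net rise in $Z$ is at most $r$.

A mutation lowers $Z$ by at most one, and playing $s$ leaves it unchanged. In a deviant period, (2) shows that the truncation does not affect the records being played, and (3) shows that $Z$ rises by at least $1-n\eta_H\ge\frac12$. Hence $(4r+1)/2-r\le r$, a contradiction. □

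Huck and Sarin show in their Proposition 6 that the equilibrium of a uniformly dominance solvable game is always an SLME, but they do not obtain uniqueness. Recall that a strategy is uniformly dominated if its highest payoff is below the lowest payoff of another strategy. The game is solvable if iterated deletion of such strategies leaves one profile.

**Corollary 1** *In a generic uniformly dominance solvable game in which all players use $F_H$, the equilibrium is the unique SLME for all sufficiently large $H$.*

**Proof.** Let $S=S_0\supset S_1\supset\dots\supset\{s\}$ be the rounds of deletion. Given $t\ne s$, take the last $l$ with $t\in S_l$. Some $t^i\ne s^i$ is uniformly dominated in $S_l$, say by $a$. Then $u^i(t)<u^i(a,s^{-i})\le u^i(s)$, so $t$ does not block $s$. Thus $s$ is strong, and $\rho(s)\ge2$ for large $H$.

The rest is the argument of Huck and Sarin. If all entries come from opponents' strategies in $S_l$, then play stays in $S_{l+1}$. Entries that do not come from $S_{l+1}$ are then never created, and they can be removed by single mutations, with absorption in between. Every other LME is therefore joined to $s$ by a chain of cost 1, and Lemma 2(i) applies. □

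## 5 Games with Two Players

Proposition 3 makes strong equilibria hard to leave. It does not make them easy to reach, because improvements may run in a closed cycle. On such a cycle one player may always do better than at the strong equilibrium, and her memories are as well protected as anyone's. The next result shows that her opponent can wear her down.

**Proposition 4** *Fix a generic two-player game that has a strong equilibrium, and let both players use $F_H$. For all sufficiently large $H$, every SLME is a strong equilibrium.*

**Proof.** For LME $t$ and $t'$, write $t\to t'$ if $r(t,t')\le4$. We show that, for large $H$, a sequence of arrows leads from any LME to a strong equilibrium. Such a chain can be chosen with cost at most $1+3|S|$, which is below $k/5$ for large $H$. The result then follows from Proposition 3 and Lemma 2(i), with $K$ the set of strong equilibria.

*Step 1: switches.* A *switch* for strategy $a$ is the record whose $k+1$ newest entries are $\ell(a)$ and whose other entries equal the highest payoff of $a$. By Lemma 3 it is evaluated at $\ell(a)$.

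One mutation *turns it on*, by raising one of the $k+1$ low entries to the highest payoff. By Lemma 3(i), it is then evaluated at no less than the lowest payoff it has received along the path, and at the highest payoff of $a$ if it has received none.

After at most $k+1$ plays, one mutation *turns it off* by undoing that change. The $k+1$ low entries are still among the $2k+2$ newest, so it is again evaluated at $\ell(a)$. It can then be turned on once more.

*Step 2: choice of a starting point.* Suppose that the set $T$ of LME reachable by arrows from some LME $t_0$, including $t_0$ itself, contains no strong equilibrium. Fix a strong equilibrium $s$. Since $t_0$ does not block $s$, we may label the players so that $u^1(t_0)<u^1(s)$. Among the profiles in $T$ that give player 1 less than $u^1(s)$, let $t$ be the one she likes best.

If $s$ blocked $t$, Proposition 1 would give $t\to s$. So it does not, which means that
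$$t^2\ne s^2\quad\text{and}\quad u^2(t)>u^2(s).$$
As $s$ is a Nash equilibrium, it follows that $t^1\ne s^1$. Since $t$ is not strong, it is blocked by some $t'$, and $t'\neq s$. In each of the two possible cases we construct a path showing $t\to s$. This contradicts the definition of $T$.

*Step 3: the case $u^2(t')<u^2(s)$.* Player 2 loses at $t'$, so $t'=(a,t^2)$ with $u^1(t')>u^1(t)$. Start from the absorbing state of $t$ in which all unplayed records are switches.

Turn on $a$. Player 1 now prefers it to everything else. By Lemma 3(i), player 2 stays with $t^2$ for $k+1$ periods, so $t'$ is played $k+1$ times. After that she evaluates $t^2$ below $u^2(s)$, by Lemma 3(ii).

Now turn on $s^2$. If $a\ne s^1$, also turn off $a$ and turn on $s^1$. Player 1 evaluates $s^1$ above $u^1(t)$, and player 2 evaluates $s^2$ at $u^2(s)$ or more. Both choices are strictly best by (B), and they remain so while $s$ is played. The process is absorbed at $s$ after at most four mutations.

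*Step 4: the case $u^2(t')>u^2(s)$.* Since $t'$ does not block $s$, we have $u^1(t')<u^1(s)$. If $u^1(t')>u^1(t)$, then $t'$ would be an LME by Lemma 1(ii), and $t\to t'$ by Proposition 1. This is ruled out by the choice of $t$. Hence player 1 loses at $t'$, and $t'=(t^1,b)$ with
$$u^1(t')<u^1(t)<u^1(s),\qquad u^2(t')>u^2(t)>u^2(s).$$

Choose $v<u^1(t)$ greater than every payoff of player 1 that is below $u^1(t)$. Apply Lemma 3(iii) with $\ell=\ell(s^1)$, $v'=u^1(t)$ and $w=u^1(s)$. This gives a record for $s^1$ that is evaluated below $u^1(t)$ and has $D_v\le\frac12$. Start from the absorbing state of $t$ with this record for $s^1$, and with switches for all other unplayed strategies. The path has three phases.

First, turn on $b$. Player 2 now prefers it to everything else. Player 1 evaluates $t^1$ at $u^1(t)$ or more at her next $k+1$ choices, so $t'$ is played $k+1$ times. Since $u^1(t')<v$, she then evaluates $t^1$ below $v$. All her other strategies except $s^1$ are also evaluated below $v$.

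Second, turn off $b$. Player 2 returns to $t^2$, whose record is intact, and stays with it for $k+1$ periods. By (2), the record of $s^1$ has $D_v\le\frac12+j$ after $j$ plays. So player 1 evaluates $s^1$ at $v$ or more at each of these $k+1$ choices, and $(s^1,t^2)$ is played $k+1$ times. Because $s$ is Nash, $u^2(s^1,t^2)<u^2(s)$. Player 2 therefore ends up evaluating $t^2$ below $u^2(s)$.

Third, mutate the newest entry in the record of $s^1$ to $u^1(s)$, and turn on $s^2$. The record of $s^1$ again has $D_v\le k+\frac12$, so it is evaluated at $v$ or more. The record of $s^2$ is evaluated at $u^2(s)$ or more. This is also true if $s^2=b$, since the payoffs it has received exceed $u^2(s)$. Both choices are strictly best and remain so while $s$ is played. The process is absorbed at $s$ after four mutations. □

Step 4 shows why cycles do not trap the players. Somewhere on a cycle the worse-off player suffers a loss. However small it is, this loss can bring into play a strategy whose disappointments are old. Measured against her reduced standard they have faded completely, so she can persist with that strategy for as long as her opponent can hold out. At a strong equilibrium no such loss can be produced cheaply.

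The argument uses the dates of memories, and this cannot be avoided. Call a rule *symmetric* if it is invariant under permutations of the entries.

**Proposition 5** *Consider the game below and the game obtained from it by exchanging the players' roles. In both, $(e,e)$ is the unique Nash equilibrium and is strong. For any symmetric monotonic rules and any $H$, one of the two games has an SLME that is not Nash.*

| | $e$ | $c$ | $d$ |
|---|---|---|---|
| $e$ | 100, 10 | 50, 1 | 0, 0 |
| $a$ | 12, 2 | 11, 101 | 10, 100 |

**Proof.** The claims about $(e,e)$ can be read off the table. Let $T_i$ be the least $j$ such that $f^i(0^{[j]},100^{[H-j]})<\phi^i(10)$. Then $1\le T_i\le H$. Take the game in which the column player $p$ and the row player $q$ satisfy $T_p\ge T_q$.

Start from the absorbing state of $(e,e)$ in which the record of $d$ is $(100^{[H-T_p]},0^{[T_p]})$ and the other unplayed records are at their floors. Mutate the newest zero in this record to 100. During the next $T_p-1$ plays of $d$ against $e$, each new zero displaces an old one. So $p$ can choose $d$ for $T_p$ periods.

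Player $q$ can stay with $e$ for $T_q$ of them. She then evaluates $e$ below $\phi^q(10)$, and by (A) she never plays it again. Hence $\rho(e,e)=1$. Apply Lemma 2(ii) with $R=1$ and $K$ the set of all other LME. □

## 6 Games with Three or More Players

With three players, two of them may have to persist together in order to wear down the third. A cycle can be arranged so that, wherever it rests, one of the two is already at her maxmin payoff and has no loss to suffer. We turn this into an impossibility result for the following class of rules.

**Definition 3** *A rule $f$ **respects recency** if, for all $\ell<h$ and every $x\in\{\ell,h\}^H$ with $j$ entries equal to $\ell$,*
$$f(\ell^{[j]},h^{[H-j]})\le f(x).$$

All symmetric rules respect recency, as do weighted averages whose weights decline with age. So does $F_H$ for large $H$. Indeed, $v=F_H(\ell^{[j]},h^{[H-j]})$ is at most $h$, so only the entries equal to $\ell$ contribute to $D_v$, and they contribute most when they are newest.

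We define three games $\Gamma_1,\Gamma_2,\Gamma_3$ among players 1, 2 and 3. In $\Gamma_q$, player $q$ is the *incumbent* and has strategies $c,d,e$. The other two are *challengers* and have strategies $a,b,e$. We list the challengers' strategies first and write $s=(e,e,e)$. Where the description leaves a choice, fix it arbitrarily.

A challenger's payoffs are as follows.

- From $e$ she gets 100 at $s$, 0 at $(e,e,d)$, and $1,\dots,7$ at the seven other profiles.
- If the incumbent plays $c$ and both challengers play $a$ or $b$, their payoffs are given in the table below.
- At all remaining profiles, $a$ and $b$ give her distinct numbers strictly between 12 and 100.

| | $a$ | $b$ |
|---|---|---|
| $a$ | 11, 10 | 10, 12 |
| $b$ | 9, 11 | 12, 9 |

The incumbent's payoffs are as follows.

- From $e$ she gets 10 at $s$, and distinct negative numbers elsewhere.
- From $c$ she gets 8 against $(e,e)$, and distinct numbers above 100 elsewhere.
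- From $d$ she gets 7 against $(e,e)$, 100 against $(e,a)$, and $0,\dots,6$ at the seven other profiles.

These games are generic. The maxmin payoff is 10 for a challenger and 8 for the incumbent. The LME are therefore $s$, $(a,a,c)$ and $(a,b,c)$, and the last two are not Nash. At $s$ both challengers get their highest payoff and the incumbent loses by deviating alone, so $s$ is strong.

Note that a challenger's $e$ and an incumbent's $d$ have the same set of possible payoffs, namely $\{0,\dots,7,100\}$.

**Proposition 6** *For any $H$ and any monotonic rules $f^1,f^2,f^3$ that respect recency, there is a game among $\Gamma_1,\Gamma_2,\Gamma_3$ in which the unique Nash equilibrium, although strong, is not an SLME.*

**Proof.** In $\Gamma_q$, let $L_q=\rho(s)$ be the cost of leaving $s$, and let $R_q=\min_{t\ne s}r(t,s)$ be the cost of reaching it. We show that

$$\text{for every } q \text{ there is a } p \text{ with } L_p<R_q.\tag{4}$$

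Choosing $q$ to minimize $R_q$ then gives $L_p<R_p$. By Lemma 2(i), with $K$ the two non-Nash LME, $s$ is not an SLME of $\Gamma_p$.

To prove (4), take a path in $\Gamma_q$ with $R_q$ mutations from an LME $t\ne s$ to $s$, and extend it by one play of $s$. One challenger, $p$, plays $a$ and earns 10 at $t$. Call the other $p'$. Let $X$ be the record that $p$ holds for $e$, and $Y$ the record that $q$ holds for $c$. Let $r_X$ and $r_Y$ be the numbers of mutations that hit them. Let $\tau$ be the first period in which $q$ plays $e$, and let $N$ be the number of earlier periods in which $p$ plays $e$. We need three facts about this path.

*(a) $R_q>r_X+r_Y$.* Suppose that all mutations hit $X$ or $Y$. By (A), $p$ never plays $b$. Then the initial strategy of $p'$ always earns either its initial payoff or more than 12. So $p'$ never switches, and $s$ is never reached.

*(b) With $M=\min\{H,N+r_Y\}$, we have $f^q(0^{[M]},100^{[H-M]})\le\phi^q(10)$.* Strategy $e$ never pays the incumbent more than 10, so $f^q(Y)\le\phi^q(10)$ when she chooses in period $\tau$. All entries of $Y$ start above 100. The only other possible entry is 8, and it arises only from a mutation or from a period in which $p$ plays $e$. So at most $M$ entries equal 8. The claim follows from monotonicity and respect for recency.

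*(c) The initial value $X_0$ of $X$ has $f^p(X_0)<\phi^p(10)$. Each of the $N$ times that $p$ chooses $e$ before $\tau$, $f^p(X)\ge\phi^p(10)$, and she receives at most 7.* The first statement holds because the initial state is absorbing. The second holds by (A), and because $s$ is not played before $\tau$.

We now use this path to leave $s$ in $\Gamma_p$, where $p$ is the incumbent and $q$ and $p'$ are the challengers. Start with the records of $e$ constant at the payoffs of $s$, the record of $d$ equal to $X_0$, and all other records at their floors. Since $p$ earns 10 at $s$, this state is absorbing by (c).

As long as a challenger $i$ has played only $e$, she can continue to do so unless her evaluation of it is below $\phi^i(10)$. If that ever happens we introduce no further mutations. By (A), the process is then absorbed at an LME other than $s$. It remains to make it happen.

For $j=1,\dots,N$, begin period $j$ by applying to the record of $d$ the mutations that $X$ underwent after its $(j-1)$th play and before its $j$th. Then let $(e,e,d)$ be played, which gives $p$ the payoff 7. By (c) and induction, at each choice the record of $d$ is entry by entry at least as high as $X$ was at the corresponding choice. Its evaluation is therefore at least $\phi^p(10)$, and $d$ is indeed a best choice. This uses at most $r_X$ mutations.

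In each of these periods $q$ receives 0. At most $r_Y$ further mutations turn her record of $e$ into $(0^{[M]},100^{[H-M]})$. By (b), she now evaluates $e$ no higher than $\phi^q(10)$, which is a lower bound for her evaluation of $a$. From now on she always has a best strategy other than $e$, and we let her choose one.

Meanwhile let $p'$ play $e$ for as long as she can. She receives at most 7 each time, so within $H$ periods her evaluation of $e$ falls below $\phi^{p'}(10)$, as required.

Thus $L_p\le r_X+r_Y$, and (a) gives (4). □

The result extends to any $n>3$ by adding players who have one strategy each.

## 7 Discussion

The positive and negative results answer the same question. Suppose rules are specified for every memory size. Say that they *learn* a solution concept if, in each generic game where a solution exists, all SLME are solutions for all sufficiently large $H$. Propositions 2, 5 and 6 involve finitely many games and hold for every $H$, so in each case some one game fails for infinitely many $H$. They therefore rule out learning in exactly the sense in which Proposition 4 establishes it.

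That sense has limitations. The mutation rate goes to zero with $H$ held fixed, and we give no useful bound on waiting times. The memory that our proofs require is large and depends on the game. In particular it grows when a player's payoffs lie close together. Proposition 4 does not say which strong equilibrium is selected when there are several, and it is silent when there is none.

Respect for recency enters the proof of Proposition 6 only in fact (b). It ensures that an unbroken run of bad payoffs is at least as damaging as the same payoffs spread over time. A player who forgives one long bad spell but not many short ones would violate it. We do not know whether rules of that kind can learn strong equilibrium with three or more players. Propositions 1 and 2 need no such assumption.

## 8 Conclusion

In generic games, the protection that memory can give to a pattern of play is limited by the smallest coalition that blocks it. With long memory the shortfall rule attains this limit. No monotonic rules learn Nash equilibrium, even with two players. Strong equilibrium can be learned by two players, but only if their rules attend to the order of their memories. Among monotonic rules that respect recency, two is the largest number of players for which it can be learned.
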